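# Cubic Lower Bounds for Point-Sliding and the Yamnitsky-Levin Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract:* The simplices method of Faigle, Hunting, Kern, Prakash and Supowit refines the Yamnitsky-Levin algorithm. It decides a system of strict linear inequalities with $n$ variables and input length $L$ in $O(n^3L)$ iterations, compared with $O(n^2L)$ for the ellipsoid method. We show that the cubic order is attained. For every large even $n$ we give a feasible integer system of polynomial size on which the method takes more than $n^3L/24$ iterations, for a suitable starting simplex and an unfavourable choice of violated inequalities. We also show that the greedy update is not the cause. Let a method decide in any way which vertex to fix and how far to rotate the opposite facet towards the cut, provided that the volume never exceeds its initial value. Against a separation oracle that sees the current simplex, it needs $\Omega(n^3\log(R/r))$ iterations to bring its center into a ball of radius $r$. This holds for every starting simplex of inradius $R$, when $n\ge 10^4$ and $R/r\ge n^{10}$.

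*Key Words:* Simplices method, linear programming, lower bound, inradius, volume.

## 1 Introduction

Khachiyan [1979] proved that the solvability of a system $Ax<b$ can be decided in polynomial time by the ellipsoid method. With $n$ variables and input length $L$, it needs $O(n^2L)$ iterations (cf. Gács and Lovász [1981]). Yamnitsky and Levin [1982] obtained a polynomial algorithm that keeps the solutions inside a simplex. Faigle et al. [1997] placed the update of that algorithm in a one-parameter family obtained by *point-sliding*, and proposed to take the smallest member of the family. For this *simplices method* they derived a bound of $4n^2(n+1)L$ iterations. The bound is worse than that of the ellipsoid method by a factor of order $n$, although the simplices method was considerably faster in their experiments. One may therefore hope to remove the factor, either by a sharper analysis or by a better use of point-sliding. We prove a lower bound against each possibility.

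Our main result (Theorem 4.4) concerns methods that fix any vertex and take any member of the corresponding family, with unlimited memory and computing time. We require that the volume never exceed its initial value. Against an oracle that sees the current simplex, every such method needs $\Omega(n^3\log(R/r))$ iterations to bring its center into a ball of radius $r$. Here $R$ is the inradius of the starting simplex, $n\ge10^4$ and $R/r\ge n^{10}$. For a regular starting simplex, the original rule of Yamnitsky and Levin is thus optimal in this class up to a constant factor.

Our second result (Theorem 5.3) concerns the simplices method itself. For large even $n$, its iteration bound is attained up to a constant factor on an explicit feasible system of polynomial size. We choose the starting simplex and the violated inequalities, both of which the method leaves open.

It is easy to find a single cut for which the volume falls only by a factor $1-\Theta(n^{-2})$ (see Section 2). This does not give either theorem. A run on a feasible problem must end once the simplex is too thin to contain the solutions. If the same loss of volume were concentrated in one direction, that would happen after only $O(n^2\log(R/r))$ steps. A cubic bound therefore requires control of the shape of the simplex throughout the run, even when the method is trying to flatten it.

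The closest earlier work deals with upper bounds and implementation. Antsiferov and Bulatov [1987] developed a related scheme of simplex imbeddings, for which Kolosnitsyn [2018] studies shifted cuts. Bartels [1995] showed that the Yamnitsky-Levin algorithm can need exponential storage in exact arithmetic and that rounding restores polynomiality. Criado et al. [2022] speed up a stage in which one vertex stays fixed by treating it as a dual packing problem. We know of no earlier cubic lower bound on the number of iterations. The device of an oracle that resists the method is due to Nemirovsky and Yudin [1983], whose bound for unrestricted methods has order $n\log(R/r)$.

Section 2 describes sliding steps. Section 3 introduces a potential that combines inradius and volume. In Section 4 we find cuts under which this potential can hardly grow, and deduce the main result. The explicit system is treated in Section 5, and Section 6 discusses the assumptions.

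## 2 Sliding Steps and the Simplices Method

Throughout, $N=n+1$ and $\|\cdot\|$ is the Euclidean norm. Let $S$ be an $n$-simplex with vertices $v_0,\dots,v_n$, center $z=\frac1N\sum_j v_j$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. We represent an inequality $a^Tx<\beta$ by its error function $e(x)=\beta-a^Tx$ and call it *violated* if $e(z)\le0$. With $c_j:=e(v_j)$ we have $e=\sum_j c_j\lambda_j$.

*Definition 2.1:* Let $k\in\{0,\dots,n\}$ and $s\ge0$ satisfy $sc_k\le1$ and $sc_j<1$ for $j\ne k$. The *sliding step* $(k,s)$ replaces $S$ by $S'=\{x\mid\lambda_0'(x),\dots,\lambda_n'(x)\ge0\}$, where

$$\lambda_j'=(1-sc_j)\lambda_j\quad(j\ne k),\qquad \lambda_k'=(1-sc_k)\lambda_k+se. \tag{1}$$

*Lemma 2.2: The set $S'$ is a simplex with barycentric coordinates $\lambda'_j$. It contains $S\cap\{x\mid e(x)\ge0\}$, and*

$$\frac{\operatorname{vol}S}{\operatorname{vol}S'}=\prod_{j\ne k}(1-sc_j). \tag{2}$$

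*Proof:* Put $v_k'=v_k$ and $v_j'=v_k+(v_j-v_k)/(1-sc_j)$ for $j\ne k$. For $j\neq k$, the function $\lambda_j'$ equals $1$ at $v_j'$ and vanishes at the other new points. Moreover, $\sum_j\lambda_j'=1$. This gives the first assertion and (2). All functions in (1) are nonnegative at the points of $S$ where $e\ge0$. □

Suppose that $e$ is violated and $c_k=\max_jc_j>0$. Write $S(t)$ for the result of the step with $s=(1-t)/c_k$. Its new facet is given by

$$t\lambda_k+(1-t)\,e/c_k\ge0. \tag{3}$$

This is the family that Faigle et al. obtain by rotating the facet opposite to $v_k$.

*Lemma 2.3: In this situation the following hold.*

*(i) $\operatorname{vol}S(1-n^{-2})<\exp(-1/(2N^2))\operatorname{vol}S$.*

*(ii) If $v_k$ is the only vertex maximizing $e$, then $\operatorname{vol}S(t)$ is strictly convex on $[0,1]$.*

*Proof:* See Yamnitsky and Levin [1982] for (i), and Faigle et al. [1997], Lemma 4.2, for (ii). □

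For an integer system with $m$ inequalities, let $L=nm+\lceil\log_2|\Pi|\rceil+1$, where $\Pi$ is the product of the nonzero entries of $A$ and $b$. The *simplices method* starts from a simplex containing $[-2^L,2^L]^n$. As long as the center is infeasible, it chooses some violated inequality and passes to the simplex $S(t^*)$ of least volume. It reports infeasibility if the volume falls below $2^{-(n+1)L}$.

For $c=(1,\dots,1,-n)$, the product (2) is $(1-s)^{n-1}(1+ns)$. Its maximum is attained at $s=n^{-2}$ and equals $1+\frac1{2n^2}+O(n^{-3})$. So (i) is essentially sharp for a single step.

By a *sliding method* we mean any procedure that receives a violated inequality in each iteration and answers with a sliding step for that inequality. The choice of $(k,s)$ is unrestricted. An *oracle* for a convex set $B$ is shown the current simplex, with its numbered vertices. It either reports that the center lies in $B$ or returns a violated inequality that holds on $B$.

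## 3 A Potential for the Inradius

Let $g_j$ be the gradient of $\lambda_j$. A ball with center $x$ and radius $r$ lies in $S$ exactly when $\lambda_j(x)\ge r\|g_j\|$ for all $j$. Hence the inradius of $S$ is

$$\operatorname{ir}S=\Big(\sum_j\|g_j\|\Big)^{-1}.$$

We fix $\gamma:=10^4$ and define

$$\Psi(S):=\min_{\rho>0}\Big(\sum_{j=0}^n\sqrt{1+\rho^2\|g_j\|^2}-N\ln\rho\Big),\qquad \Phi(S):=\Psi(S)-\gamma\ln\operatorname{vol}S. \tag{4}$$

The minimum exists because the expression tends to infinity as $\rho\to0$ and as $\rho\to\infty$. For a minimizing $\rho$ we put

$$u_j=\rho g_j,\qquad \phi_j=\sqrt{1+\|u_j\|^2},\qquad d_j=\frac{\|u_j\|^2}{\phi_j}=\phi_j-\frac1{\phi_j},\qquad \sigma=\sum_j\phi_j .$$

*Lemma 3.1: We have $\sum_jd_j=N$, $\;N\le\sigma\le2N$ and $\rho\ge N\operatorname{ir}S$. Moreover,*

$$N\le\Psi(S)+N\ln(N\operatorname{ir}S)\le2N. \tag{5}$$

*Proof:* The equation $\sum_j d_j=N$ says that the derivative with respect to $\rho$ vanishes. The bounds on $\sigma$ follow from $1\le\phi_j\le d_j+1$. Also $\rho/\operatorname{ir}S=\sum_j\|u_j\|\ge\sum_jd_j=N$. For arbitrary $\rho$, the sum in (4) lies between $\rho/\operatorname{ir}S$ and $N+\rho/\operatorname{ir}S$. Minimizing the two resulting bounds gives (5). □

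Since a sliding method may take long steps, we need estimates that are not merely local. They use the increasing function

$$\psi(x):=\frac{x^2}{1+x}\qquad(x\ge0).$$

*Lemma 3.2: (i) For $y>-1$ we have $\ln(1+y)\le y-\frac12\psi(|y|)$.*

*(ii) Let $t\ge0$, and let $V,E$ be vectors with $\|V\|\ge1$ and $\|E\|\ge|1-t|$. Then*

$$\|tV+E\|\le t\|V\|+\frac{V^TE}{\|V\|}+5\psi(\|E\|).$$

*Proof:* Part (i) follows from $y-\ln(1+y)=\int_0^y\frac{x}{1+x}\,dx\ge\frac{y^2}{2(1+|y|)}$.

For (ii), let $x=\|E\|$ and $\theta=\|tV+E\|-t\|V\|-V^TE/\|V\|$. The triangle inequality gives $\theta\le2x$, which is at most $5\psi(x)$ if $x\ge4/5$. If $x<4/5$, then $t\ge1-x>0$. The inequality $\sqrt{a^2+b}\le a+b/(2a)$ with $a=t\|V\|$ now gives $\theta\le x^2/(2(1-x))\le5\psi(x)$. □

## 4 Slow Cuts

In this section $n\ge10^4$. A vector $c\in\mathbb R^N$ determines the function $e=\sum_jc_j\lambda_j$, and we write

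$$w=w(c):=\sum_jc_ju_j=\rho\nabla e .$$

*Definition 4.1:* A vector $c\ne0$ with $\sum_jc_j=0$ is a *slow cut* for $S$ if

$$\|w\|\le11\|c\|,\qquad |d^Tc|\le\frac{\gamma}{N}\|c\|,\qquad \gamma c_k+\frac{u_k^Tw}{\phi_k}\le\frac{11\gamma}{N}\|c\|\quad(0\le k\le n). \tag{6}$$

The equation $\sum_jc_j=0$ means that the cutting hyperplane passes through the center. The last two conditions make the first-order growth of $\Phi$ small, whichever vertex is fixed. The first condition lets the volume term dominate at higher order.

*Lemma 4.2: If $S'$ arises from $S$ by any sliding step for a slow cut, then*

$$\Phi(S')\le\Phi(S)+\frac{240\gamma}{N^2}.$$

*Proof:* After rescaling $c$ and $s$ we may assume $\|c\|=1$. We bound $\Psi(S')$ from above by using the $\rho$ that is optimal for $S$. Let $V_j=(1,u_j)$, so that $\|V_j\|=\phi_j$. By (1), the corresponding vectors for $S'$ are

$$(1-sc_j)V_j+s\,(c_j,0)\quad(j\ne k),\qquad (1-sc_k)V_k+s\,(c_k,w).$$

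Since $\|(c_k,w)\|\le12$, Lemma 3.2(ii) yields

$$\Psi(S')-\Psi(S)\le s\Big(\frac{u_k^Tw}{\phi_k}-d^Tc\Big)+5\sum_{j\ne k}\psi(s|c_j|)+5\psi(12s).$$

By (2), Lemma 3.2(i) and $\sum_jc_j=0$,

$$\ln\frac{\operatorname{vol}S}{\operatorname{vol}S'}\le sc_k-\frac12\sum_{j\ne k}\psi(s|c_j|).$$

With $b:=\gamma c_k+u_k^Tw/\phi_k-d^Tc$, we obtain

$$\Phi(S')-\Phi(S)\le sb-\Big(\frac\gamma2-5\Big)\sum_{j\ne k}\psi(s|c_j|)+5\psi(12s). \tag{7}$$

Note that $|u_k^Tw|/\phi_k\le11$. Hence (6) gives $c_k\le11/N+11/\gamma<1/2$.

If $c_k<-1/2$, then $b\le-\gamma/2+12$. As $5\psi(12s)\le60s$, the right side of (7) is at most $0$.

Otherwise $|c_k|\le1/2$. From $\psi(s|c_j|)\ge c_j^2\psi(s)$ we see that the sum in (7) is at least $\frac34\psi(s)$. We also have $\psi(12s)\le144\psi(s)$ and $b\le12\gamma/N$. Since $\frac34(\gamma/2-5)-720\ge0.3\gamma$, it follows that

$$\Phi(S')-\Phi(S)\le\gamma\Big(\frac{12s}{N}-0.3\,\psi(s)\Big).$$

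For $s\ge1$ this is negative, because $\psi(s)\ge s/2$. For $s\le1$ it is at most $\gamma(12s/N-0.15s^2)\le240\gamma/N^2$. □

The next lemma shows that slow cuts exist however distorted the simplex is, with enough freedom to meet two further conditions.

*Lemma 4.3: Let $S$ be an $n$-simplex and $x',x''\in\mathbb R^n$. There is a unit vector $c$ with*

$$\sum_jc_j=0,\qquad d^Tc=0,\qquad e(x')=0,\qquad e(x'')=0 \tag{8}$$

*such that $\|w\|\le10$ and $\gamma c_k+u_k^Tw/\phi_k\le10\gamma/N$ for all $k$.*

*Proof:* Let $G=(u_i^Tu_j)_{i,j}$, $\;H=\operatorname{diag}(\phi_0,\dots,\phi_n)$ and $\pi=(\phi_0,\dots,\phi_n)^T/\sigma$. To a probability vector $p\in\mathbb R^N$ we assign

$$c=c(p):=\gamma(\gamma H+G)^{-1}(\pi-p).$$

Dividing row $k$ of $(\gamma H+G)c=\gamma(\pi-p)$ by $\phi_k$ gives

$$\gamma c_k+\frac{u_k^Tw}{\phi_k}=\gamma\Big(\frac1\sigma-\frac{p_k}{\phi_k}\Big)\le\frac\gamma N. \tag{9}$$

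The conditions (8) are four homogeneous linear equations in $c$. The probability vectors $p$ for which $c(p)$ satisfies them form a polytope whose vertices have at most five nonzero coordinates. This polytope contains $\pi$, since $c(\pi)=0$. So there is a random vertex $p$ with $\mathbb E\,p=\pi$.

*Claim:* $\mathbb E\|w\|\le1$ and $\mathbb E\|c\|\ge1/5$.

Given the Claim, some vertex satisfies $10\|c\|\ge1+\|w\|$. By (9), the vector $c/\|c\|$ then has all the required properties.

To prove the Claim, put $\zeta=H^{-1/2}(\pi-p)$ and $M=H^{-1/2}GH^{-1/2}$. The Cauchy-Schwarz inequality gives $pp^T\preceq\operatorname{diag}(p)$ in the semidefinite order. Thus the covariance matrix of $p$ is at most $\operatorname{diag}(\pi)=H/\sigma$, and

$$\mathbb E\,\zeta\zeta^T\preceq I/\sigma\preceq I/N .$$

The eigenvalues $\nu_j$ of $M$ are nonnegative, with sum $\sum_jd_j=N$. Since $H^{1/2}c=\gamma(\gamma I+M)^{-1}\zeta$, we get

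$$\mathbb E\|w\|^2=\mathbb E\,c^TGc\le\frac1N\sum_j\frac{\gamma^2\nu_j}{(\gamma+\nu_j)^2}\le1 .$$

This proves the first assertion. For the second, let $\mathbf 1$ be the all-ones vector and write

$$c=\frac{\mathbf 1}{\sigma}-H^{-1}p-\xi,\qquad \xi:=H^{-1/2}M(\gamma I+M)^{-1}\zeta .$$

Here $\|\mathbf 1/\sigma\|\le N^{-1/2}\le1/100$. Because $H\succeq I$,

$$\mathbb E\|\xi\|^2\le\frac1N\sum_j\frac{\nu_j^2}{(\gamma+\nu_j)^2}\le\frac1N\sum_j\frac{\nu_j}{4\gamma}=\frac1{200^2}.$$

Finally, $H^{-1}p$ has at most five nonzero coordinates, so

$$\mathbb E\|H^{-1}p\|\ge\frac1{\sqrt5}\sum_j\frac{\pi_j}{\phi_j}=\frac{N}{\sqrt5\,\sigma}\ge\frac1{2\sqrt5}.$$

Hence $\mathbb E\|c\|\ge\frac1{2\sqrt5}-\frac1{100}-\frac1{200}>\frac15$. □

It remains to keep the center away from the feasible region. We use the two free conditions to keep one barycentric coordinate of that region large.

*Theorem 4.4: Let $n\ge10^4$, let $S_0$ be any $n$-simplex, let $R=\operatorname{ir}S_0$, and let $0<r\le R/n^{10}$. There are an open ball $B\subseteq S_0$ of radius $r$ and an oracle for $B$ with the following property. In every run $S_0,S_1,\dots$ of a sliding method in which $\operatorname{vol}S_i\le\operatorname{vol}S_0$ for all $i$, the center of $S_i$ lies outside $B$ for all*

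$$i\le T:=10^{-7}\,n^3\ln(R/r).$$

*In these iterations every cutting hyperplane passes through the center and is tangent to $B$.*

*Proof:* Let $x^*$ be the midpoint of the vertex $v_0$ and the incenter of $S_0$, and let $B$ have center $x^*$. Then $B\subseteq S_0$, and initially $\lambda_0(x^*)\ge1/2$. Put $Q=R/r$ and $\delta_0=Q^{-1/2}\le n^{-5}$. We construct the answers of the oracle so that, for $i\le T$,

$$\Phi(S_i)\le\Phi(S_0)+\frac{240\gamma\,i}{N^2},\qquad \lambda_0(x^*)\ge\frac12(1-3N\delta_0)^i, \tag{10}$$

where $\lambda_0$ refers to $S_i$. This holds for $i=0$. Assume it for some $i\le T$.

Since $\operatorname{vol}S_i\le\operatorname{vol}S_0$, the first inequality in (10) also holds with $\Psi$ in place of $\Phi$. By (5),

$$\ln\frac{R}{\operatorname{ir}S_i}\le1+\frac{240\gamma T}{N^3}\le1+0.24\ln Q\le\frac12\ln Q .$$

Thus $r/\operatorname{ir}S_i\le\delta_0$. Furthermore, $\ln Q\le10Q^{1/10}$ implies $3N\delta_0T\le6\cdot10^{-6}n^4Q^{-2/5}<1/2$. The second inequality in (10) therefore gives $\lambda_0(x^*)\ge1/4$.

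Apply Lemma 4.3 to $S_i$, taking as the two points $x^*$ and the current vertex $v_0$. Let $e^0$ be the resulting function, and consider

$$e^\delta:=e^0+\delta\,(\lambda_0-1/N),\qquad0\le\delta\le\delta_0 .$$

The added term preserves $\sum_jc_j=0$. It changes $c$ by a vector of norm at most $\delta$. It changes $w$ by $\delta u_0$, of norm at most $2N\delta$, and it changes $d^Tc$ by at most $N\delta$. As $\delta\le n^{-5}$, every $e^\delta$ is a slow cut with $\|c\|\ge2/3$ and $\|w\|\le11$.

For $\delta=0$ we have $e^\delta(x^*)=0<r\|\nabla e^\delta\|$. For $\delta=\delta_0$, Lemma 3.1 gives

$$r\|\nabla e^\delta\|=\frac{r\|w\|}{\rho}\le\frac{11\,r}{N\operatorname{ir}S_i}\le\frac{11\delta_0}{N}<\frac{\delta_0}5\le e^\delta(x^*).$$

Hence $e^\delta(x^*)=r\|\nabla e^\delta\|$ for some intermediate $\delta$. The oracle returns this function $e=e^\delta$. It is positive on $B$, its zero set is tangent to $B$, and it vanishes at the center. In particular, the center is not in $B$.

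Let $(k,s)$ be the step chosen by the method. Lemma 4.2 gives the first inequality of (10) for $i+1$. Since $\sum_jc_j=0$, we have $\max_jc_j\ge\sum_j|c_j|/(2N)\ge1/(3N)$, and so $s\le3N$. Also $c_0\le\delta_0$ and $e(x^*)>0$. By (1),

$$\lambda_0'(x^*)\ge(1-sc_0)\lambda_0(x^*)\ge(1-3N\delta_0)\lambda_0(x^*),$$

which is the second inequality. □

Because the hyperplanes are tangent to $B$, none of these cuts can be deepened.

The order of the bound is best possible. If $S_0$ is regular, it lies in a ball of radius $nR$. By Lemma 2.3(i), the Yamnitsky-Levin rule then succeeds within $2nN^2\ln(nR/r)$ iterations against every oracle. The ellipsoid method, started from that ball, needs only $O(n^2\ln(nR/r))$ iterations.

## 5 An Explicit System

The cuts of Section 4 have real coefficients, and their number grows with the length of the run. To obtain a bound in terms of $L$, we need a short list of inequalities that can be used again and again.

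Let $n=2h$ be even. Put $x_0:=-(x_1+\dots+x_n)$, read the indices of $x$ modulo $N$, and define

$$y_{ki}:=x_{k+i}+x_{k+i+h}\qquad(0\le k\le n,\ 1\le i\le h).$$

For fixed $k$, these pairs contain each index other than $k$ exactly once. Hence $\sum_iy_{ki}=-x_k$. Our system in the variables $x_1,\dots,x_n$ is

$$n^5y_{ki}-q\,x_k<1\qquad(0\le k\le n,\quad1\le i\le h,\quad q=n^4,n^4+1,\dots,3n^4). \tag{11}$$

It has $O(n^6)$ inequalities with integer coefficients of absolute value at most $2n^5$, and $x=0$ is a solution.

The run will consist of phases. In each phase one facet is rotated $h$ times and ends up almost parallel to its former position. The choice of $q$ steers the line search and prevents errors from accumulating.

*Definition 5.1:* A simplex is *in position* $(k,\Lambda)$ if it is given by $f_0,\dots,f_n\ge0$ with

$$f_j=x_j+p_j-\sum_{i=1}^hW_{ji}\,y_{ji},$$

where $|W_{ji}|\le n^{-3}$ for all $j,i$ and, with the indices of $p$ read modulo $N$,

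$$\Big|\ln\frac{p_{k+j}}{\Lambda}-\frac{8j}{n^2}\Big|\le n^{-3/2}\qquad(1\le j\le N). \tag{12}$$

*Lemma 5.2: Let $n$ be even and sufficiently large, and let $S$ be in position $(k,\Lambda)$ with $\Lambda\ge1$. Violated inequalities of (11) can be chosen so that $h$ iterations of the simplices method lead to a simplex in position $(k-1,\Lambda\exp(-8/n^2))$. This remains true if each $t^*$ is computed with an error of at most $n^{-5}$.*

*Proof:* All constants in $O$-terms are absolute. The method is affinely invariant, and a cyclic shift of $x_0,\dots,x_n$ permutes the inequalities (11). So we may take $k=0$, and we write $y_i=y_{0i}$. After dividing all coordinates by $\Lambda$, we may also take $\Lambda=1$. Up to a positive factor, the error functions with $k=0$ are then

$$e=\varepsilon+\kappa x_0-y_i, \tag{13}$$

where $0<\varepsilon\le n^{-5}$ is fixed and $\kappa$ is any multiple of $n^{-5}$ in $[1/n,3/n]$. In the estimates we let $\kappa$ range over the whole interval.

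Let $\bar p$ be the mean of $p_1,\dots,p_n$. Define $\tau>0$ and $\Delta_i$ by

$$\frac{n\tau^2}{2}=\ln p_0,\qquad\Delta_i=p_i+p_{i+h}-2\bar p .$$

Then $\sum_i\Delta_i=0$, and (12) gives

$$\tau=\frac4n+O(n^{-3/2}),\qquad\Delta_i=\frac{16i}{n^2}-\frac4n+O(n^{-3/2}). \tag{14}$$

*(a) The simplices of the phase.* The functions $f_1,\dots,f_n$ will not change, and we use $X_j=f_j(x)$, $1\le j\le n$, as coordinates. With $p=(p_1,\dots,p_n)^T$ we have $X-p=(I-E)x$, where the entries of $E$ are at most $2n^{-3}$ in absolute value. By the Neumann series, $x=(I+E')(X-p)$, where $E'$ has entries $O(n^{-3})$.

Consider any function

$$f=\alpha+(1+\eta)x_0-\sum_{l=1}^h\omega_ly_l\qquad\text{with }\ |\alpha-1|,\ |\eta|,\ |\omega_l|\le\frac{10}n . \tag{15}$$

In the new coordinates, $f=Z-\sum_{j=1}^nD_jX_j$ and $e=Y-\sum_{j=1}^nA_jX_j$, where

$$D_j=1+\eta+\omega_l+O(n^{-2})\quad(j\in\{l,l+h\}),\qquad Z=\alpha+\sum_jD_jp_j,$$

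$$A_j=\kappa+\mathbf 1_{j\in\{i,i+h\}}+O(n^{-3}),\qquad Y=\varepsilon+\sum_jA_jp_j .$$

In particular, $Z=n+O(1)$ and $1\le Y=O(1)$. All $D_j$ and $A_j$ are positive. So $\{X\ge0,\ f\ge0\}$ is a simplex, and $X=0$ is its only vertex maximizing $e$.

The center of this simplex and the centroid of its facet $f=0$ are given by

$$X_j=\frac{Z}{(N-\chi)D_j},$$

with $\chi=0$ and $\chi=1$ respectively. Let $\bar D$ and $\bar\omega$ be the means of the $D_j$ and of the $\omega_l$. Since $\alpha$, $D_j$ and $p_j$ are all $1+O(1/n)$, we have $Z=1+n(\bar D+\bar p-1)+O(1/n)$. At the two points, therefore,

$$X_j-p_j=\bar D-D_j+\bar p-p_j+\frac\chi n+O(n^{-2}).$$

These numbers are $O(1/n)$, so the same formula holds for $x_j$. Summing over $j$ gives $x_0=-\chi+O(1/n)$. Thus the value of (13) at the two points is

$$e=2(\omega_i-\bar\omega)+\Delta_i-\chi\Big(\kappa+\frac2n\Big)+O(n^{-2}). \tag{16}$$

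*(b) One iteration.* We show by induction that iteration $i$ can be made to add $\mu_i(\varepsilon+\kappa_ix_0-y_i)$ to the function defining the moving facet, where $\kappa_i\in[1/n,3/n]$ and

$$|W_{0i}+\mu_i-\tau|\le n^{-3},\qquad\kappa_i=2\tau-\frac{4i\tau}n+\Delta_i-\frac2n+O(n^{-2}). \tag{17}$$

Let $f$ be this function after $i-1$ iterations, and let $e$ be as in (13). The first part of (17) gives $0\le\mu_l\le5/n$ for $l<i$. Together with $\kappa_l\le3/n$, this shows that $f+\mu e$ has the form (15) for all $\mu\in[0,5/n]$. Hence the estimates of (a) apply with constants independent of $i$. For these functions,

$$\omega_i=W_{0i}+\mu,\qquad\bar\omega=\frac{2i\tau}{n}+O(n^{-2}).$$

By (14) and (16), the value of $e$ at the current center is $-4/n+O(n^{-3/2})<0$. So the inequality is violated for every admissible $\kappa$. By (a), the method fixes the vertex $X=0$.

Let $Z$ and $D_j$ refer to $f$. By (3), the simplex $S(t)$ is $\{X\ge0,\ f+\mu e\ge0\}$ with

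$$\mu=\frac{(1-t)Z}{tY}. \tag{18}$$

Its volume is proportional to $\prod_j\frac{Z+\mu Y}{D_j+\mu A_j}$. The derivative of the logarithm of this product with respect to $\mu$ is $nF/(Z+\mu Y)$, where

$$F(\mu,\kappa):=Y-\frac{Z+\mu Y}{n}\sum_j\frac{A_j}{D_j+\mu A_j}.$$

This is the value of $e$ at the centroid of the new facet. (For the role of facet centroids in volume minimization see Klee [1986].) Put $\mu^*=\tau-W_{0i}$. By (16) and (14),

$$F(\mu^*,\kappa)=2\tau-\frac{4i\tau}n+\Delta_i-\frac2n-\kappa+O(n^{-2})=\frac2n-\kappa+O(n^{-3/2}).$$

Hence $F(\mu^*,\kappa^*)=0$ for some $\kappa^*\in(1/n,3/n)$. We choose an admissible $\kappa_i$ within $n^{-5}$ of $\kappa^*$. It satisfies the second part of (17).

Each $A_j$ is affine in $\kappa$ with slope $O(1)$, and $Y$ has slope $O(n)$. Moreover, $\sum_jA_j=O(1)$ and $\sum_jA_j^2=2+O(1/n)$. For $0\le\mu\le5/n$ we obtain $\partial F/\partial\kappa=O(n)$ and

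$$\frac{\partial F}{\partial\mu}=\frac{Z+\mu Y}{n}\sum_j\frac{A_j^2}{(D_j+\mu A_j)^2}-\frac Yn\sum_j\frac{A_j}{D_j+\mu A_j}=2+O(1/n).$$

Thus $F(\mu^*,\kappa_i)=O(n^{-4})$, and $F(\cdot,\kappa_i)$ has a zero within $O(n^{-4})$ of $\mu^*$. By Lemma 2.3(ii), this zero corresponds to $t^*$. By (18) we have $t^*=1-O(n^{-2})$, and an error of $n^{-5}$ in $t^*$ changes $\mu$ by $O(n^{-4})$. So the method takes $\mu_i=\mu^*+O(n^{-4})$, which gives the first part of (17) for large $n$.

*(c) The end of the phase.* Summing (17) and using $\sum_i\Delta_i=0$, we find

$$\sum_{i=1}^h\kappa_i=\frac{n\tau}2-1+O(1/n),\qquad\eta:=\sum_{i=1}^h\mu_i\kappa_i=\frac{n\tau^2}2-\tau+O(n^{-2}).$$

Since $\sum_iy_i=-x_0$, the final facet is defined by the function

$$(1+\eta+\tau)\,x_0+\Big(p_0+\varepsilon\sum_i\mu_i\Big)-\sum_i(W_{0i}+\mu_i-\tau)\,y_i .$$

Divide it by $1+\eta+\tau>1$. By (17), the new coefficients $W_{0i}'$ are at most $n^{-3}$ in absolute value. The new constant term satisfies

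$$\ln p_0'=\ln p_0-\frac{n\tau^2}2+O(n^{-2})=O(n^{-2}).$$

For large $n$, this is condition (12) with $j=1$ for the position $(-1,\exp(-8/n^2))$. The conditions for $j=2,\dots,N$ are the old conditions on $p_1,\dots,p_n$. □

*Theorem 5.3: Let $n$ be even and sufficiently large, and let $L$ be the input length of the feasible system (11). The simplex*

$$S_0=\{x\mid x_j\ge-n2^L(1+8j/n^2),\ 1\le j\le N\}$$

*contains $[-2^L,2^L]^n$ and has volume $2^{O(nL)}$. For a suitable choice of violated inequalities, the simplices method started from $S_0$ performs more than $n^3L/24$ iterations. This also holds if each $t^*$ is computed with an error of at most $n^{-5}$.*

*Proof:* On the cube, each of $x_0,\dots,x_n$ is at least $-n2^L$, so $S_0$ contains the cube. With $p_j=n2^L(1+8j/n^2)$ for $1\le j\le N$, its volume is $(\sum_jp_j)^n/n!=2^{O(nL)}$.

Every point with $|x_1|,\dots,|x_n|\le n^{-7}$ solves (11) and remains in all simplices of the run. So the volume test never stops the method.

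The simplex $S_0$ is in position $(0,n2^L)$. Lemma 5.2 applies as long as $\Lambda\ge1$, and hence at least $\frac{n^2}8L\ln2$ times. Each phase has $n/2$ iterations, and $(\ln2)/16>1/24$. □

By Lemma 2.3(i), every run of the exact method from this $S_0$ ends within $O(n^3L)$ iterations. Its worst case on (11) is therefore $\Theta(n^3L)$.

## 6 Concluding Remarks

Theorem 4.4 needs some restriction on the update. If arbitrary enclosing simplices were allowed, the simplex could serve merely to name the query points of another algorithm. To see this, let $S$ have center $z$, and let $z_0=z,z_1,\dots,z_J$ be any points of $S$. Since $S-S\subseteq N(S-z)$, the simplices

$$z_j+(1+jN)(S-z),\qquad0\le j\le J,$$

form an increasing sequence with centers $z_j$. Starting from a regular $S_0$, a method could first make $O(n^3\log(nJ))$ ordinary steps to reduce the volume by the factor $(1+JN)^n$. It could then run the center-of-gravity method through such a sequence without exceeding $\operatorname{vol}S_0$. Every cut through the center of gravity of a convex body removes at least a fraction $\exp(-1)$ of its volume (Grünbaum [1960]), so $J=O(n\log(R/r))$ suffices. For large $n$ and very large $R/r$, this beats the bound of Theorem 4.4. We do not know whether the volume condition can be dropped when only sliding steps are allowed.

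In both theorems the violated inequalities are chosen against the method, which is the setting of the known upper bounds. We prove nothing about particular selection rules, such as taking the most violated inequality, or about updates that use many inequalities at once. Our constants have not been optimized, and the dimensions are far larger than those tested by Faigle et al. [1997]. The results are therefore compatible with their experiments, but the advantage observed there cannot be turned into a worst-case guarantee for the method as stated.
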